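# Optimal Distribution Testing on Unions of Balls and Other Smooth Shapes

Claude

*Autonomous unpublished manuscript*

## Abstract

Distribution shift is often measured by the largest gap in probability that a class of sets can expose. For unions of $k$ intervals or axis-parallel rectangles, detecting such a gap takes fewer samples than learning the class. Diakonikolas, Kane and Liu (2024) proposed replacing rectangles by unit balls and other convex shapes, for which the sample complexity was unknown. We determine it for balls, ellipsoids of bounded aspect ratio, and a general class of smooth convex shapes in any fixed dimension $d\ge2$. If a shape has $s$ degrees of freedom, two-sample testing takes $\Theta\big((k^{2s+2}/\varepsilon^{2s+4})^{1/(2s+3)}\big)$ samples whenever this quantity is at most $k$. For unit balls, the exponent of $k$ is therefore $6/7, 8/9, 10/11,\dots$ in dimensions $2,3,4,\dots$. If one distribution is known, the complexity is $\min\{\sqrt k\,\varepsilon^{-1-d/2},\,k^{1-1/d}\varepsilon^{-2}\}$ up to logarithms of $k$, whatever the value of $s$.

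## 1 Introduction

Classifier-based distances are widely used to detect change in data streams (Kifer et al., 2004) and to bound error under domain shift (Ben-David et al., 2010). They are usually estimated by uniform convergence, which costs as many samples as learning the classifiers. Deciding only whether a shift has occurred can be cheaper. For unions of $k$ intervals, order $k^{4/5}$ samples are necessary and sufficient (Diakonikolas et al., 2015a). For $k$ axis-parallel rectangles, the exponent is $6/7$ in every fixed dimension above one (Diakonikolas et al., 2024). The latter paper ends by proposing other shapes, beginning with unit balls, and asks whether the resulting distances lead to optimal testers. Its upper and lower bounds both depend on the coordinate axes, and neither applies to a curved boundary.

In this paper, we find the sample complexity of these distances for smooth convex shapes of bounded aspect ratio. For two unknown distributions, we prove bounds that match up to constants, in both $k$ and the accuracy $\varepsilon$, throughout the sublinear regime (Thm. 3). The rate depends on the number of parameters of a shape. In particular, it keeps growing with the dimension for unit balls (Cor. 1). When one distribution is known, we prove bounds that match up to logarithms at all sufficiently small $\varepsilon$ (Thm. 4). This second rate depends on the ambient dimension instead.

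## 2 Background

### 2.1 Notation and Assumptions

Fix $d\ge2$ and a family $\mathcal B$ of subsets of $\mathbb R^d$, called *bodies*. All tested distributions have Lebesgue densities, which need not be bounded or smooth. Define

$$D_k(p,q)=\sup\sum_i|p(B_i)-q(B_i)|,$$

where the supremum is over collections of at most $k$ pairwise disjoint bodies. Up to a factor of two, this is the largest gap $|p(A)-q(A)|$ over unions $A$ of such collections.

A tester must distinguish $p=q$ from $D_k(p,q)>\varepsilon$ with probability at least $2/3$. We write $N_{\rm two}(k,\varepsilon)$ for the least number of samples it needs from each distribution. We write $N_{\rm id}(k,\varepsilon)$ for the worst case, over known $q$, of the number it needs from $p$.

Constants $c,C>0$, and those in asymptotic notation, depend only on $d$ and $\mathcal B$. Unnumbered constants may change between lines.

### 2.2 Some Existing Testing Bounds

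**Theorem 1** (Diakonikolas et al., 2015a). *For intervals on the line, $N_{\rm two}=\Theta(k^{4/5}\varepsilon^{-6/5}+\sqrt k\,\varepsilon^{-2})$.*

**Theorem 2** (Diakonikolas et al., 2024). *For axis-parallel rectangles, two-sample testing takes $O(k^{6/7}\log^{3d}(k)\,\varepsilon^{-\alpha_d})$ samples, where $\alpha_d=O(d^22^{2^{d+1}})$. It requires $\Omega(\min\{k^{6/7}\varepsilon^{-8/7},k\})$ samples.*

**Axis-Parallel Covers.** The tester of Thm. 2 decomposes each sample-defined rectangle into a few dyadic rectangles. A ball has no such decomposition, and all of its discrepancy may lie in an arbitrarily thin layer along its boundary.

**Order-Based Lower Bounds.** Both lower bounds use increasing maps of the coordinates to hide everything except the order of the samples. These maps do not preserve balls.

### 2.3 Other Related Works

For the families below, uniform convergence gives a tester with $O(k\log(2k)/\varepsilon^2)$ samples. We know of no published tester for them that is sublinear in $k$. Identity testing takes about $\sqrt k/\varepsilon^2$ samples for intervals (Diakonikolas et al., 2015b) and for axis-parallel histograms (Diakonikolas et al., 2019). Bun et al. (2026) study testing against general families of distinguishers and relate it to the verification of learning.

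Our proofs build on several earlier ideas. Running a discrete $\ell_2$ test on sample-defined sets follows Diakonikolas et al. (2015a, 2024). So does hiding small hard instances among heavy decoys, a device that goes back to Batu et al. (2000). Lemma 1 uses the low density of disjoint fat objects (van der Stappen et al., 1993). Lemma 2 is a probabilistic relative of the compression schemes of Johnson and Laskowski (2010). Thm. 4 uses the polynomial partitions of Guth and Katz (2015), the second-moment method (Ingster and Suslina, 2003), and a Fourier argument in the spirit of Beck (1987).

## 3 Proposed Bounds

We first describe the shapes and then state the two bounds. All proofs are in Appendix A.

### 3.1 Shapes with $s$ Degrees of Freedom

**Definition 1.** Let $\Theta\subseteq\mathbb R^s$ be open and semialgebraic, let $f$ be a polynomial on $\mathbb R^s\times\mathbb R^d$, and put $B_\theta=\{x:f(\theta,x)<0\}$. The family $\mathcal B=\{B_\theta:\theta\in\Theta\}$ is *regular with $s$ degrees of freedom* if the following hold.

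1. For some $\alpha>0$, every body $B$ is nonempty, bounded and convex, and contains a ball of radius $\alpha\operatorname{diam}B$.
2. Every translate of a body is a body.
3. For some $\theta_0\in\Theta$, the gradient $\nabla_xf(\theta_0,\cdot)$ has no zero on $\partial B_{\theta_0}$, and the $s$ functions $\partial_{\theta_l}f(\theta_0,\cdot)$ are linearly independent on $\partial B_{\theta_0}$.

Condition 3 says that one body is smooth and that no parameter is redundant there. Our upper bounds use only Condition 1.

| Family | $f$ | $s$ | Exponent of $k$ in Thm. 3 |
|---|---|---|---|
| Unit balls | $\lVert x-z\rVert^2-1$ | $d$ | $1-\frac1{2d+3}$ |
| Balls | $\lVert x-z\rVert^2-\rho$ | $d+1$ | $1-\frac1{2d+5}$ |
| Axis-parallel ellipsoids | $(x-z)^\top A(x-z)-1$, $A$ diagonal | $2d$ | $1-\frac1{4d+3}$ |
| Ellipsoids | $(x-z)^\top A(x-z)-1$ | $\frac{d(d+3)}2$ | $1-\frac1{d^2+3d+3}$ |

Here $\rho>0$, and $A$ is positive definite with condition number below a fixed constant $\Lambda>1$. In each case, Condition 3 holds at the unit ball centred at the origin. Up to scaling, the derivatives there are the coordinates $x_l$, together with either the constant function or quadratic monomials when these occur. Separating odd and even parts shows that they are independent on the sphere.

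### 3.2 A Tight Bound for Two-Sample Testing

**Theorem 3.** *Let $\mathcal B$ be regular with $s$ degrees of freedom, and let $k^{-1/(2s+4)}\le\varepsilon\le1/7$. Then*

$$c\,m\le N_{\rm two}(k,\varepsilon)\le C\,m,\qquad m=k^{\frac{2s+2}{2s+3}}\,\varepsilon^{-\frac{2s+4}{2s+3}}.$$

The lower limit on $\varepsilon$ is equivalent to $m\le k$. Testing only becomes harder as $\varepsilon$ decreases, so we obtain the following.

**Corollary 1.** *For all $k$ and $\varepsilon\le1/7$, we have $\min\{N_{\rm two},k\}=\Theta(\min\{m,k\})$. At any fixed such $\varepsilon$, the complexity is $\Theta(k^{1-1/(2d+3)})$ for unit balls and $\Theta(k^{1-1/(2d+5)})$ for arbitrary balls.*

**Comparison to Thms. 1 and 2.** At $s=1$ and $s=2$, the formula for $m$ gives the expressions $k^{4/5}\varepsilon^{-6/5}$ and $k^{6/7}\varepsilon^{-8/7}$ of the earlier theorems. For rectangles, the exponent of $k$ stops at $6/7$. For smooth shapes, every additional parameter raises it.

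**Summary of Approach.** The tester cuts space into about $m$ blocks along a space-filling curve. In each block, it fits a bounded number of bodies to $s$ sample points. It then counts collisions on the resulting cells, which uses two further points.

The lower bound shows that these $s+2$ points are all needed. We place $p$ and $q$ in two thin layers on opposite sides of the boundary of a random body. The body has $s$ unknown parameters, and the signed width of the layers is one more. When that width is log-uniform, $s+1$ points reveal almost nothing about which layers they came from.

### 3.3 Testing Against a Known Distribution

**Theorem 4.** *For every regular family, there is $\varepsilon_0\in(0,1)$ such that for all $k\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\,r\le N_{\rm id}(k,\varepsilon)\le C\,r\log^3k,\qquad r=\min\Big\{\frac{\sqrt k}{\varepsilon^{1+d/2}},\ \frac{k^{1-1/d}}{\varepsilon^2}\Big\}.$$

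**Comparison to Thm. 3.** At fixed accuracy, knowing $q$ lowers the exponent of $k$ to $1/2$ for every regular family. In the plane, $r$ is the familiar rate $\sqrt k/\varepsilon^2$. For $d\ge3$ it is larger, and it changes form at $\varepsilon=k^{-1/d}$. Since $N_{\rm two}\ge N_{\rm id}$, Thm. 3 cannot be extended to all $\varepsilon$ in these dimensions by adding a term $\sqrt k/\varepsilon^2$, as in Thm. 1.

## 4 Conclusion

We determined the cost of detecting a shift on $k$ disjoint smooth bodies. The two-sample rate is set by the parameters of a body, and the identity rate by the dimension of the space. The following questions remain.

**Smaller Accuracies.** For $\varepsilon<k^{-1/(2s+4)}$, we show that two-sample testing needs $\Omega(k+r)$ samples. We do not determine its exact rate there.

**Other Shapes and Densities.** Definition 1 excludes polytopes and arbitrarily thin bodies. Our two-sample lower bound also uses very thin layers, so restricted densities may be easier. In particular, we do not claim optimal total variation testers for log-concave densities, an application suggested by Diakonikolas et al. (2024).

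## A Proofs

### A.1 Cited Results

**(T1)** (Chan et al., 2014.) For discrete distributions with $\|p\|_2,\|q\|_2\le b$, one can distinguish $p=q$ from $\|p-q\|_2\ge\gamma$ with probability $0.99$ using $O(b/\gamma^2)$ samples.

**(T2)** (Daskalakis et al., 2018, with repetition.) Let $q$ be a known distribution on $M$ points, and put $H^2=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. One can distinguish $p=q$ from $H^2\ge h$ with error probability $\delta\le1/3$ using $O(\sqrt M\log(1/\delta)/h)$ samples.

**(T3)** (Li et al., 2001; see Har-Peled and Sharir, 2011.) Let a class have VC dimension at most $V\ge1$, and let $a,w\in(0,1]$. With probability $0.99$, the empirical measure $\hat p$ of $O(V\log(2/w)/(a^2w))$ samples satisfies $|\hat p(A)-p(A)|\le a\max\{p(A),w\}$ for all $A$ in the class.

**(T4)** (Basu et al., 2006, Ch. 5.) Consider the fibres of a semialgebraic set under a coordinate projection. Their connected components are path-connected. A cylindrical decomposition gives a semialgebraic choice of boundedly many points in each fibre, meeting every component. If the fibres over a semialgebraic set $S$ all have dimension $e\ge0$, their union has dimension $\dim S+e$.

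**(T5)** Any $M$ finite measures with densities on $\mathbb R^d$ can be bisected by one nonzero polynomial of degree $O(M^{1/d})$ (Stone and Tukey, 1942). If $g\ne0$ has degree at most $D\ge1$, then $\{g\ne0\}$ has $O(D^d)$ connected components (Warren, 1968). The zero set of a nonzero polynomial of bounded degree meets $O(D^{d-1})$ of them (Barone and Basu, 2012; Solymosi and Tao, 2012, Thm. A.2).

**(T6)** (Stein, 1993, Ch. VIII, §3.) Let $\chi$ be smooth and compactly supported on $\mathbb R^{d-1}$. Let $h$ be smooth, with nonsingular Hessian, near the support of $\chi$. Then, for $\xi=(\xi',\xi_d)$,

$$\Big|\int\chi(x')e^{-i(\xi'\cdot x'+\xi_dh(x'))}\,dx'\Big|\le C_{\chi,h}\,|\xi|^{-(d-1)/2}.$$

### A.2 Theorem 3: Upper Bound

#### A.2.1 Notation

We use the Z-order $\prec$ on $\mathbb R^d$. Order the $2^d$ half-open orthants arbitrarily. Two distinct points of one orthant lie in different children of the smallest half-open dyadic cube containing both, and we order them by the lexicographic order of these children. This is a Borel linear order in which every dyadic cube is an interval.

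If $\mu$ has a density and $x\sim\mu$, then $F(x)=\mu\{x':x'\prec x\}$ is uniform on $[0,1]$. Indeed, $\mathbf E F(x)^j=1/(j+1)$ for every $j$, by exchangeability.

Given a finite partition into intervals, we call its members *blocks*. A *cut* is an initial segment of the order. A block *straddles* a cut if it meets both the cut and its complement. At most one block does so. Given disjoint bodies $B_i$, a *piece* is a set $B_i\cap I$ of positive volume, where $I$ is a block.

#### A.2.2 Lemmas

The first lemma bounds the number of pieces, in a weighted form.

**Lemma 1.** *For any collection of at most $k$ disjoint bodies, there is a list of at most $2^{d+1}k$ cuts with the following property. For every partition into blocks and all weights $L_I\ge0$,*

$$\sum_{\text{pieces }B_i\cap I}L_I\le C\sum_IL_I+\sum_{\text{listed cuts }S}\ \ \sum_{I\text{ straddling }S}L_I .$$

*Proof.* Cover $B_i$ by at most $2^d$ dyadic cubes with side in $(\operatorname{diam}B_i,\,2\operatorname{diam}B_i]$. List the cuts at both ends of each cube, with repetitions.

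The block $I$ of a piece $B_i\cap I$ meets one of the cubes $Q$ of $B_i$. If $I\not\subseteq Q$, it straddles a cut of $Q$, and the last sum accounts for this piece.

Otherwise $\rho=\operatorname{diam}I$ satisfies $0<\rho\le2\sqrt d\operatorname{diam}B_i$. Shrink $B_i$ towards a point of $B_i\cap I$ until its diameter is $\rho/(2\sqrt d)$. By convexity, the result lies in $B_i$. It contains a ball of radius $\alpha\rho/(2\sqrt d)$ and lies within $2\rho$ of any fixed point of $I$. These balls are disjoint for different $i$. Comparing volumes, each block has at most $(4\sqrt d/\alpha)^d$ pieces of this kind. ∎

The second lemma approximates an unknown body using only $s$ unlabeled points. For $0\le i\le s$, let

$$\Theta(x_1,\dots,x_i)=\{\theta\in\Theta:f(\theta,x_1)=\dots=f(\theta,x_i)=0\}.$$

Use (T4) to choose points meeting every component of each of these sets. The *candidates* of $(x_1,\dots,x_s)$ are the bodies given by the chosen points, over all prefixes including the empty one. Their number is at most a constant $R$.

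**Lemma 2.** *Let $\pi$ have a density, let $B\in\mathcal B$, and let $u\in(0,1]$. With probability at least $u^s$ over independent $x_1,\dots,x_s\sim\pi$, some candidate $B'$ satisfies $\pi(B\triangle B')\le su$.*

*Proof.* Measure the distance between two bodies by the $\pi$-mass of their symmetric difference. We prove the following claim by downward induction on $i$. For almost every $(x_1,\dots,x_i)$ and every $\theta\in\Theta(x_1,\dots,x_i)$, some candidate is within $(s-i)u$ of $B_\theta$ with conditional probability at least $u^{s-i}$.

Each $f(\theta,\cdot)$ is a nonzero polynomial. Hence the set

$$\{(\theta,x_1,\dots,x_s):\theta\in\Theta(x_1,\dots,x_s)\}$$

has dimension at most $s+s(d-1)=sd$. By (T4), the tuples whose fibre has positive dimension form a set of dimension below $sd$, which is null. So $\Theta(x_1,\dots,x_s)$ is almost surely finite, and all its points are chosen. This proves the case $i=s$.

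Now let $i<s$, and let $\theta^*$ be a chosen point in the component of $\theta$. If $B_{\theta^*}$ is within $u$ of $B_\theta$, the claim holds with probability one.

Otherwise, take a path $(\theta_t)$ from $\theta$ to $\theta^*$ in that component. The function $t\mapsto\pi(B_\theta\triangle B_{\theta_t})$ is continuous, because the zero sets of the polynomials are null. Let $t_0$ be the first time it equals $u$.

With probability $u$, the point $x_{i+1}$ falls in $B_\theta\triangle B_{\theta_{t_0}}$. The intermediate value theorem then gives $t\le t_0$ with $f(\theta_t,x_{i+1})=0$. Thus $\theta_t\in\Theta(x_1,\dots,x_{i+1})$, and $B_{\theta_t}$ is within $u$ of $B_\theta$. The induction hypothesis and the triangle inequality complete the step. The lemma is the case $i=0$. ∎

#### A.2.3 Proof

We may assume that $k$ exceeds a large constant $k_0$, since for smaller $k$ we can run the tester for $k_0$. Put $\mu=(p+q)/2$ and $\lambda=m\varepsilon/k$. The definition of $m$ and the range of $\varepsilon$ give

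$$m\le k,\qquad \lambda=(k\varepsilon)^{-1/(2s+3)}\le k^{-1/(2s+4)},\qquad \lambda^{s+1}\varepsilon\sqrt m=1.\tag{1}$$

**The Tester.**

1. Draw $\mathrm{Poi}(m)$ points from $\mu$ and cut the Z-order at these points into blocks.
2. Draw another $\mathrm{Poi}(m)$ points. In each block that receives at least $s$ of them, take the first $s$ and split the block into the atoms generated by their candidates. Every other block is a single atom.
3. Apply (T1), with fresh samples, to the distributions induced on the atoms. Use $b=30/\sqrt m$ and $\gamma^2=c_0m^{-3/2}$, where $c_0$ is fixed below.

This takes $O(m)$ samples. We stop if either Poisson count exceeds $200m$, which adds at most $0.01$ to the error probability.

**The Blocks.** Under $F$, the first sample is a Poisson process of rate $m$ on $[0,1]$. The block masses are its spacings. The spacing containing any fixed number has mean at most $2/m$, so $\mathbf E\sum_I\mu(I)^2\le2/m$. Hence, with probability at least $0.99$,

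$$2\Big(\sum_I\mu(I)^2\Big)^{1/2}\le 30/\sqrt m.\tag{2}$$

Since $p,q\le2\mu$, this gives the norm bound required by (T1). The tester is therefore correct when $p=q$.

Now fix disjoint bodies witnessing $D_k(p,q)>\varepsilon$, and put $L_I=1+m\mu(I)$. We have $\mathbf E\sum_IL_I\le2m+1$, and the block straddling a fixed cut contributes expected weight at most $3$. By Lemma 1 and Markov's inequality, with probability at least $0.99$,

$$\sum_{\text{pieces }B_i\cap I}L_I\le K:=C_1k.\tag{3}$$

Condition on blocks satisfying (2) and (3). For a piece $P\subseteq I$, put $v_P=|p(P)-q(P)|$. Call $P$ *good* if $v_P\ge v_0L_I$, where $v_0=\varepsilon/(2K)$. All pieces together have $\sum v_P>\varepsilon$, so by (3) the good pieces have $\sum v_P\ge\varepsilon/2$.

**Captured Pieces.** A candidate $B'$ of block $I$ *captures* a good piece $P=B_i\cap I$ if

$$\mu\big((B'\cap I)\triangle P\big)\le v_P/8.$$

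The block receives at least $s$ points with probability at least $c\min\{1,m\mu(I)\}^s$. Apply Lemma 2 with $\pi=\mu(\cdot\mid I)$ and $u=v_P/(8s\mu(I))$. It follows that $P$ is captured with probability at least

$$c\,(mv_P/L_I)^s\ge c\,(mv_0)^s\ge c\lambda^s.$$

Let $Y$ be the sum of $v_P$ over captured pieces. By (1),

$$\mathbf EY\ge c\lambda^s\varepsilon=\frac{c}{\lambda\sqrt m}.$$

The contributions of different blocks are independent. Each lies between $0$ and $2\mu(I)\le30/\sqrt m$, so $\operatorname{Var}Y\le30\,\mathbf EY/\sqrt m$. Chebyshev's inequality gives $\Pr(Y<\mathbf EY/2)\le C\lambda$, which is at most $0.01$ for $k\ge k_0$.

**Distance Between the Induced Distributions.** One candidate cannot capture two pieces $P,P'$ of its block. If it did, their disjointness would give

$$(v_P+v_{P'})/2\le\mu(P\triangle P')\le(v_P+v_{P'})/8.$$

So a block has at most $R$ captured pieces.

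If $B'$ captures $P$, then $|p(B'\cap I)-q(B'\cap I)|\ge3v_P/4$. The set $B'\cap I$ is a union of at most $2^R$ atoms. Applying Cauchy–Schwarz in each block, on the event $Y\ge\mathbf EY/2$ we obtain

$$\sum_{\text{atoms }A}(p(A)-q(A))^2\ \ge\ c\sum_{\text{captured }P}v_P^2\ \ge\ c\,v_0Y\ \ge\ \frac{c\,\varepsilon}{k\lambda\sqrt m}\ =\ c\,m^{-3/2}.$$

Let $c_0$ be the last constant. Step 3 then rejects with probability $0.99$, and the total error probability is at most $0.05$. ∎

### A.3 Theorem 3: Lower Bound

#### A.3.1 Lemmas

**Lemma 3.** *For every $\eta>0$, there is a random body $B$ and a random pair of densities $p^+,p^-$ with the following properties. The body and both supports lie in a fixed bounded set, and $|p^+(B)-p^-(B)|=1$. For every $j\le s+1$, the mixtures*

$$M^y=\mathbf E\,[p^{y_1}\otimes\dots\otimes p^{y_j}],\qquad y\in\{-1,1\}^j,$$

*are pairwise within $\eta$ in total variation.*

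*Proof.* **Construction.** Place the origin inside $B_{\theta_0}$. By convexity and Condition 3, the radial derivative of $f(\theta_0,\cdot)$ is positive on the boundary. The implicit function theorem and compactness give an open cube $\Omega\ni\theta_0$ and an analytic function $G$ on $\mathbb S^{d-1}\times\Omega$, bounded above and away from zero, with

$$B_\theta=\{\rho w:w\in\mathbb S^{d-1},\ 0\le\rho<G(w,\theta)\}.$$

Since $\partial_{\theta_l}G=-\partial_{\theta_l}f/\partial_\rho f$, the $s$ functions $\partial_{\theta_l}G(\cdot,\theta_0)$ are linearly independent.

Let $T$ be large. Draw $\theta$ uniformly from $\Omega$, and put $\xi=\pm e^{-T\zeta}$ with a fair sign and $\zeta$ uniform on $(1,2)$. Set $B=B_\theta$. For $y=\pm1$, let $p^y$ be the law of

$$\big(G(w,\theta)+y\,\xi\,t\big)\,w,$$

where $w$ is uniform on the sphere and $t$ is uniform on $[1,2]$. Both laws have densities. One is supported inside $B$ and the other outside.

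**Reduction to the Radii.** It suffices to treat $j=s+1$, since the other cases are marginals. Fix $y,y'$. By convexity of total variation and bounded convergence, we may condition on the same directions $w_l$ and offsets $t_l$ under both mixtures. We then need the conditional distance to vanish as $T\to\infty$, for almost all such values.

Put $\Gamma(\theta)=(G(w_l,\theta))_{l\le s+1}$, $v=(y_lt_l)_l$ and $v'=(y'_lt_l)_l$. The two vectors of radii are $\Phi_v(\theta,\xi)$ and $\Phi_{v'}(\theta,\xi)$, where

$$\Phi_v(\theta,\xi)=\Gamma(\theta)+\xi v\in\mathbb R^{s+1}.$$

The Jacobian $\det[D\Gamma(\theta),v]$ is analytic on $(\mathbb S^{d-1})^{s+1}\times\Omega\times\mathbb R^{s+1}$, which is connected because $d\ge2$. It is not identically zero. Indeed, by linear independence we can choose $w_1,\dots,w_s$ so that the first $s$ rows of $D\Gamma(\theta_0)$ are independent, and take $v=e_{s+1}$. The Jacobian is therefore nonzero almost everywhere.

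So, for almost all directions and offsets, both Jacobians are nonzero on an open subset of $\Omega$ of full measure. By the inverse function theorem, we can partition this subset, up to a null set, into countably many open cubes $U$ such that both maps are diffeomorphisms on $U\times(-\delta_U,\delta_U)$ for some $\delta_U>0$. Using convexity and bounded convergence again, we may take $\theta$ uniform on one such cube.

**The Likelihood Ratio.** The map $\Psi=\Phi_{v'}^{-1}\circ\Phi_v$ is a diffeomorphism near $U\times\{0\}$ and fixes that set pointwise. Its derivative there has the form

$$D\Psi(\theta,0)=\begin{pmatrix}I_s&*\\0&\kappa(\theta)\end{pmatrix},\qquad\kappa(\theta)\ne0.$$

Write $\Psi(\theta,\xi)=(\theta',\xi')$. As $\xi\to0$,

$$\theta'\to\theta,\qquad\xi'/\xi\to\kappa(\theta),\qquad\det D\Psi(\theta,\xi)\to\kappa(\theta).\tag{4}$$

The pair $(\theta,\xi)$ has density proportional to $1/|\xi|$ on $W_T=U\times\{e^{-2T}<|\xi|<e^{-T}\}$. Fix $\theta\in U$, $\zeta\in(1,2)$ and the sign of $\xi$. By (4), we have $(\theta',\xi')\in W_T$ for all large $T$.

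By change of variables, the density of the second vector of radii divided by that of the first, at the point $\Phi_v(\theta,\xi)$, is then

$$\ell_T=\frac{|\xi|}{|\xi'|}\,\big|\det D\Psi(\theta,\xi)\big|.$$

The two factors of $\kappa(\theta)$ in (4) cancel, so $\ell_T\to1$. The total variation distance is the expectation of $(1-\ell_T)_+$ under the first law, and it vanishes by bounded convergence. There are finitely many pairs $y,y'$, so one large $T$ serves for all of them. ∎

#### A.3.2 Proof

Let $n=\lfloor c_1m\rfloor$ for a small constant $c_1\le1/28$. We may assume that $n$ exceeds any given constant. Otherwise $m$ is bounded, and the claim follows because at least one sample is needed.

**The Two Ensembles.** Take $k$ disjoint translates of the bounded set in Lemma 3, called *slots*. In slot $i$, place an independent translated copy $(B_i,p_i^+,p_i^-)$ with $\eta=1/(100k)$, and put $\bar p_i=(p_i^++p_i^-)/2$.

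Independently, each slot is *heavy* with probability $\beta=n/(2k)$ and then has weight $w_i=1/n$. Otherwise it is *light* and has weight $w_i=7\varepsilon/k$. Define measures $\tilde p,\tilde q$ on the slots as follows.

- Under the null, both equal $w_i\bar p_i$ on every slot.
- Under the alternative, they equal $w_ip_i^+$ and $w_ip_i^-$ on light slots. Both still equal $w_i\bar p_i$ on heavy slots.

Add to both a fixed probability density supported outside the slots. The two measures then have the same total mass $W\ge1$. Put $p=\tilde p/W$ and $q=\tilde q/W$.

Under the null, $p=q$. With probability at least $0.99$, there are at most $n\le k/2$ heavy slots. In that case $W\le2+7\varepsilon\le3$, and under the alternative

$$D_k(p,q)\ge\frac k2\cdot\frac{7\varepsilon}{kW}>\varepsilon.$$

We observe independent Poisson processes with intensities $2n\tilde p$ and $2n\tilde q$. Each has at least $n$ points with probability at least $0.99$. An $n$-sample tester would therefore force the two laws of this observation to be more than $1/4$ apart in total variation. We show that they are closer.

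**One Slot.** The observations in different slots are independent, and the points outside the slots have the same law in both ensembles. Label each point by its process. Slot $i$ contains $\mathrm{Poi}(4nw_i)$ labeled points, which we list in random order. The mean is $4$ for a heavy slot and $u=28n\varepsilon/k\le1$ for a light one.

Let $A_j$ be the law of $j$ labeled points in a light slot under the alternative. Their labels $y$ are uniform, and their positions have law $M^y$. In every other case, the law is $Z_j$, under which the labels are uniform and the positions independently have law $2^{-j}\sum_yM^y$. Thus $A_j\le2^jZ_j$, and so $\chi^2(A_j\|Z_j)\le2^j$. Moreover, $\mathrm{TV}(A_j,Z_j)\le\eta$ for $j\le s+1$.

Write $\pi_j(a)=e^{-a}a^j/j!$. The laws of a slot under the null and the alternative are

$$P_0=\sum_j\big[\beta\pi_j(4)+(1-\beta)\pi_j(u)\big]Z_j,\qquad P_1=P_0+(1-\beta)\sum_j\pi_j(u)(A_j-Z_j).$$

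Obtain $P_1'$ from $P_1$ by replacing $A_j$ with $Z_j$ for $j\le s+1$. Then $\mathrm{TV}(P_1,P_1')\le\eta$, and

$$\chi^2(P_1'\|P_0)\le\sum_{j\ge s+2}\frac{2^j\pi_j(u)^2}{\beta\,\pi_j(4)}\le\frac{C\,u^{2s+4}}{\beta}.$$

**All Slots.** Substituting $u$ and $\beta$ gives

$$k\,\chi^2(P_1'\|P_0)\le\frac{C\,n^{2s+3}\varepsilon^{2s+4}}{k^{2s+2}}=C\,(n/m)^{2s+3}\le C\,c_1^{2s+3}.$$

The quantity $1+\chi^2$ is multiplicative over independent slots, and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. For small $c_1$, we conclude that $\mathrm{TV}(P_1^{\otimes k},P_0^{\otimes k})\le k\eta+0.1<1/4$. ∎

### A.4 Theorem 4: Upper Bound

Put $\tau=\max\{\varepsilon,k^{-1/d}\}$, so that $r=\sqrt k\,\tau^{1-d/2}/\varepsilon^2$.

**Nested Cells.** Cut the Z-order into $k$ blocks of $q$-mass $1/k$. In each block $I$, use (T5) to choose polynomials $g_1,g_2,\dots$ with $\deg g_j=O(2^{j/d})$. We require $g_j$ to bisect the $q$-mass of each of the $2^{j-1}$ subsets of $I$ defined by the signs of its predecessors.

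The *level-$j$ cells* of $I$ are its intersections with the connected components of $\{g_1\cdots g_j\ne0\}$. Level zero is the block itself. Up to sets of volume zero, the levels are nested partitions.

The product $g_1\cdots g_j$ has degree $O(2^{j/d})$. By (T5), a block has $O(2^j)$ cells at level $j$, each of $q$-mass at most $2^{-j}/k$. Also, the cells whose components meet the boundary of a given body have total $q$-mass at most $C2^{-j/d}/k$.

Fix a representative point in each component. For a body $B$, let $B^{I,j}$ be the union of the level-$j$ cells of $I$ whose representatives lie in $B$. A component that misses $\partial B$ is either inside $B$ or disjoint from it. Hence

$$q\big((B\cap I)\triangle B^{I,j}\big)\le C2^{-j/d}/k.\tag{5}$$

**Decomposing a Witness.** Suppose $D_k(p,q)>\varepsilon$. By Lemma 1 with unit weights, the witnessing bodies have at most $K=O(k)$ pieces $P=B_i\cap I$. Let $\sigma_P$ be the sign of $p(P)-q(P)$, and put

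$$\phi=\sum_P\sigma_P\mathbf 1_P,\qquad\phi_j=\sum_{P=B_i\cap I}\sigma_P\mathbf 1_{B_i^{I,j}},\qquad\phi_{-1}=0.$$

Then $\int\phi\,d(p-q)>\varepsilon$. Since the bodies are disjoint, $|\phi|,|\phi_j|\le1$.

Let $E_j$ be the union, over pieces $B_i\cap I$, of the level-$j$ cells of $I$ whose components meet $\partial B_i$. Almost everywhere outside $E_j$ we have $\phi_j=\phi$, and $q(E_j)\le C_22^{-j/d}$ for a constant $C_2\ge1$.

Let $J$ be the least integer with $C_22^{-J/d}\le\tau/16$. Then $2^J=\Theta(\tau^{-d})=O(k)$. At least one of the following holds:

$$\text{(a)}\quad\int\phi_J\,d(p-q)\ge\varepsilon/2,\qquad\qquad\text{(b)}\quad\int(\phi-\phi_J)\,d(p-q)\ge\varepsilon/2.$$

**Testing the Cells.** Put $\delta=\varepsilon/(8(J+1))$. In case (a), one of the differences $g=\phi_j-\phi_{j-1}$, $0\le j\le J$, is constant on level-$j$ cells and satisfies

$$|g|\le2,\qquad\int g^2\,dq\le C2^{-j/d},\qquad\int g\,d(p-q)\ge\delta.\tag{6}$$

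In case (b) with $\varepsilon\ge k^{-1/d}$, we have $p(E_J)+q(E_J)\ge\varepsilon/4$ and $q(E_J)\le\varepsilon/16$. So (6) holds with $j=J$ and $g=\mathbf 1_{E_J}$.

Let $H_j$ be the Hellinger distance of (T2) between the distributions induced at level $j$. The identity $p-q=(\sqrt p-\sqrt q)^2+2\sqrt q\,(\sqrt p-\sqrt q)$ and Cauchy–Schwarz turn (6) into

$$\delta\le2H_j^2+C2^{-j/(2d)}H_j.$$

Since $\delta\le\tau\le C2^{-j/d}$, this implies $H_j^2\ge c\,\delta^22^{j/d}$.

We run (T2) at each level $j\le J$ with this threshold and error probability $1/(100(J+1))$. All levels can share one sample. Since $d\ge2$, its size need only be

$$C\max_{j\le J}\frac{\sqrt{k2^j}\,\log(J+2)}{\delta^2\,2^{j/d}}\le C\,r\log^3k.$$

**Testing the Remainder.** Only case (b) with $\varepsilon<k^{-1/d}=\tau$ is left. Here $r=k\tau/\varepsilon^2$.

Let $\mathcal R$ consist of the sets $(B\cap I)\setminus B^{I,J}$ and $B^{I,J}\setminus B$, over all bodies $B$ and blocks $I$. The function $\phi-\phi_J$ is a signed sum of at most $2K$ indicators of such sets. So some $A\in\mathcal R$ has $|p(A)-q(A)|\ge v:=\varepsilon/(4K)$. By (5), every set in $\mathcal R$ has $q$-mass at most $w=\min\{1,C\tau/k\}$. We take $C$ large enough that $v\le w$.

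The trace of a member of $\mathcal R$ on $n$ points is determined by its block, its type, and the trace of $B$ on these points and the $O(k)$ representatives. The family $\mathcal B$ has bounded VC dimension, being defined by polynomials of bounded degree. By Sauer's lemma, there are at most $2k(n+Ck)^C$ traces. Thus $\mathcal R$ has VC dimension $O(\log k)$.

Apply (T3) with $a=v/(8w)$. This takes $O(w\log^2(k)/v^2)=O(r\log^2k)$ samples. With probability $0.99$, every $A\in\mathcal R$ satisfies

$$|\hat p(A)-p(A)|\le v/8+|p(A)-q(A)|/8.$$

Reject if $|\hat p(A)-q(A)|\ge v/2$ for some $A\in\mathcal R$. On this event, the test accepts when $p=q$ and rejects in the remaining case. The full tester rejects if any of its tests does. ∎

### A.5 Theorem 4: Lower Bound

**A Perturbation Along the Boundary.** The boundary of $B=B_{\theta_0}$ is smooth and compact. At a point farthest from the origin, all its principal curvatures are positive. In suitable orthonormal coordinates, $B$ is given near this point by $x_d>h(x')$, where $h$ has positive definite Hessian. Fix a nonzero smooth function $0\le\chi\le1$ with small support in this chart.

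In $L^2[-1,1]$, subtract from $\mathbf 1_{[0,1]}$ its projection onto the polynomials of degree below $d$. Scale the result to a function $g$ with $|g|\le1$, and extend it by zero. Then $\int_0^1g>0$, and the vanishing moments give

$$|\hat g(z)|\le C\min\{1,|z|^d\}\le C|z|^{(d-1)/2}.$$

For $0<t\le t_0$, where $t_0$ is a small constant, define

$$\psi(x)=\chi(x')\,g\big((x_d-h(x'))/t\big).$$

Then $|\psi|\le1$, $\int\psi=0$ and $\|\psi\|_2^2\le Ct$. Also, $\int_B\psi$ is a fixed positive multiple of $t$. Integrating first in $x_d$ and applying (T6),

$$|\hat\psi(\xi)|\le C\,t\,|\hat g(t\xi_d)|\,|\xi|^{-(d-1)/2}\le C\,t^{(d+1)/2}.$$

Let $\varrho(z)=\int\psi(x)\psi(x-z)\,dx$. By Cauchy–Schwarz and Plancherel's theorem,

$$|\varrho|\le Ct,\qquad\int\varrho^2\le\|\hat\psi\|_\infty^2\,\|\psi\|_2^2\le C\,t^{d+2}.\tag{7}$$

**The Ensemble.** Fix a cube $Q$ containing $B+z$ and $\operatorname{supp}\psi+z$ for all $z\in[0,1]^d$ and $t\le t_0$. Write $|Q|^{-1}\int_B\psi=c_2t$, and set

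$$\varepsilon_0=\tfrac12\min\{1,c_2t_0\},\qquad t=\max\{2\varepsilon/c_2,\ t_0k^{-1/d}\},\qquad\beta=\frac{2\varepsilon}{c_2t}\le1.$$

Thus $t\le t_0$ and $t=\Theta(\tau)$, with $\tau$ as in Appendix A.4.

Let $q$ be uniform on $k$ disjoint translates $Q+a_i$. Draw independent fair signs $\sigma_i$ and uniform shifts $z_i\in[0,1]^d$, and put

$$p=(1+\varphi)\,q,\qquad\varphi(x)=\beta\sum_{i=1}^k\sigma_i\,\psi(x-a_i-z_i).$$

This is a probability density. The disjoint bodies $B+a_i+z_i$ show that $D_k(p,q)\ge c_2\beta t=2\varepsilon$.

**The Second Moment.** Let $n\le c_3\sqrt k\,t^{1-d/2}/\varepsilon^2$, and let $\varphi'$ be an independent copy of $\varphi$. Then

$$1+\chi^2\big(\mathbf E\,p^{\otimes n}\,\|\,q^{\otimes n}\big)=\mathbf E\Big(1+\int\varphi\varphi'\,dq\Big)^n\le\Big[\mathbf E\cosh\Big(\frac{n\beta^2}{k|Q|}\,\varrho(z_1-z_1')\Big)\Big]^k.$$

By (7), the argument of $\cosh$ has absolute value at most $Cn\beta^2t/k\le Cc_3(kt^d)^{-1/2}$. Since $kt^d\ge t_0^d$, this is at most one for small $c_3$.

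Now use $\cosh x\le1+x^2$ for $|x|\le1$, the fact that $z_1-z_1'$ has density at most one, and (7). The second moment is at most

$$\exp\big(Cn^2\beta^4t^{d+2}/k\big)\le\exp(Cc_3^2).$$

For small $c_3$, the two laws of the sample are less than $1/3$ apart in total variation, so no tester succeeds with $n$ samples. Hence $N_{\rm id}(k,\varepsilon)\ge c\,r$. ∎
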